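# A Jacobian-Free Feedback Method for Time-Varying Nonconvex Optimization Under Local Growth Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the tracking of a local solution of a time-varying nonconvex problem whose constraints act on the output of an unknown system. We propose a randomized algorithm that uses one output measurement per step, with error at most $e_y$, and no Jacobian. The solution moves by at most $\sigma$ per step. The problems may otherwise change abruptly, provided that they are fixed in advance and that an exact penalty function satisfies local Lipschitz and growth conditions with known constants. Given a nearby initial guess and small $\sigma$ and $e_y$, with probability at least $1-p$ every input after a transient and up to time $T$ is within $O(\sqrt{e_y}+\sqrt{\bar\sigma}+\bar\sigma\log(T/p))$ of the solution, where $\bar\sigma=\sigma\log^5(1/\sigma)$. The constant is large, but polynomial in the dimension. The bound of Tang, Dall'Anese, Bernstein and Low needs exact Jacobians, and is at best of order $\sqrt{e_y}+\sigma^{1/3}$ when the multipliers and Jacobians are nonzero. For our problem class, which includes nonsmooth systems, both exponents $1/2$ are optimal in every dimension $n\ge2$, and deterministic algorithms cannot do better than order $\sigma^{1/(n+1)}$.

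## I. INTRODUCTION

We consider a sequence of problems

$$\min_{x\in\mathcal X_t}\ c_t(x)\qquad\text{s.t.}\quad f_t(x):=h_t(y_t(x))\le0, \tag{1}$$

for $t=1,\dots,T$. The set $\mathcal X_t\subset\mathbb R^n$ is convex and compact, while $c_t:\mathbb R^n\to\mathbb R$ and $f_t:\mathbb R^n\to\mathbb R^m$ may be nonconvex. The map $y_t$ gives the output of a physical system, and $h_t$ describes limits on that output. A controller applies one input per step and measures the output with error at most $e_y$. It should keep its inputs near a trajectory $x_t^*$ of local solutions that moves by at most $\sigma$ per step.

Tang, Dall'Anese, Bernstein and Low [1, Theorem 1] bound the tracking error of a regularized primal-dual method for (1). Their theorem allows the system to change abruptly, since only the Karush-Kuhn-Tucker (KKT) pair has to move slowly. It requires the exact Jacobian of $y_t$, an affine $h_t$, and a locally strongly convex Lagrangian. The first two requirements are listed in [1] as subjects for further work. The Jacobian is hard to dispense with: when the system changes abruptly, the difference of two consecutive measurements does not approximate a derivative.

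This paper shows that it can nevertheless be dispensed with, and that the order of the error improves at the same time.

1. Under local Lipschitz and growth conditions on an exact penalty function (Assumption 1), and for problems fixed in advance, a randomized controller started near $x_0^*$ has error of order $\sqrt{e_y}+\sqrt\sigma$ with high probability. Logarithmic factors occur only in the terms involving $\sigma$ (Theorem 1). No Jacobian is used, $h_t$ may be nonlinear, and the multipliers may jump.
2. The hypotheses of [1, Theorem 1] imply our conditions whenever the step size there is below $1/2$. For nonzero multipliers and Jacobians, this is the only range in which the bound of [1] can tend to zero, and that bound is never of smaller order than $\sqrt{e_y}+\sigma^{1/3}$ (Proposition 2).
3. Under Assumption 1 and for $n\ge2$, no Jacobian-free controller improves either exponent $1/2$, and no deterministic one attains the exponent of $\sigma$ (Theorem 2). The randomized lower bound in $\sigma$ uses a nonsmooth system.

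The improvement concerns the information required and the order of the error. Our constants depend on $n$ and are much larger than those of [1], and our guarantee is probabilistic.

The analysis of [1] was refined in [2], which allows a prior estimate of the multipliers and treats convex constraints separately. Our conditions also cover the sufficient condition given there. Tracking under strong regularity of the KKT system and temporal regularity of the data is studied in [3], [4]. All these methods use constraint derivatives. The model-free method of [5] treats convex problems, takes several measurements per step, and bounds the variation of gradients over time. The derivative-free controllers of [6], [7] come with stationarity guarantees for a nonconvex cost, and nonstationary bandit methods [8] bound cumulative regret for convex losses. We know of no earlier pointwise tracking guarantee for (1) from one measurement per step when the system is unknown and changes abruptly.

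Our technique owes most to the ellipsoid method of Lee and Valiant [9] for star-convex functions. From it we take two ideas: averaging the logarithm of the objective, and drawing the averaging distribution at random until a test certifies a cut. Their method handles a fixed function, or random functions with a common minimizer and optimal value, and it samples far outside the current ellipsoid. Here the minimizer moves, the optimal value is unknown and may jump, and every sample must lie in $\mathcal X_t$ and near $x_t^*$. We deal with this through a computable baseline and a family of cubes anchored at a random corner. The cubes also keep logarithmic factors out of the noise term. Shallow cuts and majority selection go back to [10], one-point derivative estimates against a fixed sequence of losses are used in [11], and exact penalties are classical [12].

## II. JACOBIAN-FREE FEEDBACK METHOD

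### A. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbb B(x,r)$ for a closed ball, $\mathcal P_D$ for projection onto $D$, and $\mathbf 1$ for the vector of ones. The Jacobian of $f$ is $J_f$, and $L_t(x,\lambda)=c_t(x)+\lambda^Tf_t(x)$.

### B. Time-Varying Optimization

At time $t$ the controller knows $\mathcal X_t$, the differentiable cost $c_t$, and the $L_h$-Lipschitz map $h_t$. It applies $x_t\in\mathcal X_t$ and receives $\tilde y_t$ with

$$\|\tilde y_t-y_t(x_t)\|\le e_y .$$

It has no other access to $y_t$. The problems (1) and the trajectory $x_t^*$ are fixed before the run. The measurement errors may depend on everything up to and including the current input.

Fix a compact set $\Lambda\subset\mathbb R^m_+$ of candidate multipliers, and define

$$v_t(x)=\max_{\lambda\in\Lambda}\lambda^Tf_t(x),\qquad G_t(x)=c_t(x)+v_t(x)-c_t(x_t^*).$$

For $\Lambda=\mathbb R^m_+\cap\mathbb B(0,M)$, this gives the usual penalty $v_t=M\|[f_t]_+\|$. The controller can compute $\tilde v_t=\max_{\lambda\in\Lambda}\lambda^Th_t(\tilde y_t)$, and

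$$|\tilde v_t-v_t(x_t)|\le e_v:=L_he_y\max_{\lambda\in\Lambda}\|\lambda\|.$$

*Assumption 1:* There are known constants $K\ge1$, $\delta\in(0,1]$ and $\sigma\in(0,1/2]$, and an initial position $x_0^*$, such that the following holds for $t=1,\dots,T$. We have $x_t^*\in\mathcal X_t$, $G_t(x_t^*)=0$ and $\|x_t^*-x_{t-1}^*\|\le\sigma$. With $U_t=\mathcal X_t\cap\mathbb B(x_t^*,\delta)$:

- (a) $G_t$ is $K$-Lipschitz on $U_t$, and $c_t$ and $\nabla c_t$ are $K$-Lipschitz on $\mathbb B(x_t^*,\delta)$.
- (b) $\|x-x_t^*\|^2+|c_t(x)-c_t(x_t^*)|\le KG_t(x)$ for $x\in U_t$.
- (c) $G_t(x_t^*+s(x-x_t^*))\le s^{1/K}G_t(x)$ for $x\in U_t$ and $s\in[0,1]$.

Condition (c) asks for growth along rays from $x_t^*$, and is an integrated form of quasar-convexity [13]. Nothing is assumed about $c_t-c_{t-1}$ or $y_t-y_{t-1}$.

*Remark 1:* In [1], $y_t$ is measured at the input from the preceding step. Our input $x_t$ depends on the data of time $t$ only through $\mathcal X_t$. For a constant set $\mathcal X_t$, the two conventions therefore differ by a shift of the input index. For moving sets, we do require that the input at which $y_t$ is measured be chosen from $\mathcal X_t$.

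### C. Feedback-Based Localization

We use the following constants, which are not optimized:

$$\alpha=\frac1{2n},\quad \theta=\frac1{4n^{3/2}},\quad \gamma=\frac{10^{-8}}{(nK)^3},\quad \omega=\frac{\gamma}{18n^2},\quad A=\frac{12K}{\omega},\quad H=\log\frac{144}{\omega^2\sigma},$$

$$N_e=\Big\lceil\frac{2000n^3H^2}{\gamma}\Big\rceil,\qquad N=\Big\lceil\frac{1500n^2H^2}{\omega^2}\log(48nN_e)\Big\rceil,\qquad W=N_eN. \tag{2}$$

The routine $\mathrm{LOCATE}(\bar x,r)$ occupies $W$ time steps and applies inputs in $D_t=\mathcal X_t\cap\mathbb B(\bar x,r)$. It maintains an ellipsoid $E=\{\xi+Bw:\|w\|\le1\}$, starting from $\xi=\bar x$ and $B=rI$.

The cube $\mathcal C=[0,1]^n$ and its faces $\mathcal C_i^j=\{u\in\mathcal C:u_i=j\}$, $j\in\{0,1\}$, are called the $2n+1$ *regions*. The routine runs at most $N_e$ epochs of $N$ steps. Each epoch proceeds as follows, with all random draws independent.

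1) Draw a diagonal matrix $S$ of uniform signs, and draw $\ell$ with $\log\ell$ uniform on $[\log\theta,\log2\theta]$. Put
$$\chi(u)=\xi+BS(\theta\mathbf 1-\ell u).$$

2) At each step $t$, draw a region uniformly and a point $u_t$ uniformly in it. Apply $x_t=\mathcal P_{D_t}(\chi(u_t))$. With $g_t=\nabla c_t(\bar x)$ and $\Gamma_t=\|B^Tg_t\|$, compute
$$\beta_t=c_t(\bar x)+g_t^T(\xi-\bar x)-\Gamma_t-2Kr^2,$$
$$\tilde\varphi_t=\log\max\Big\{1,\ \frac{c_t(x_t)+\tilde v_t+A\|\chi(u_t)-x_t\|-\beta_t}{Kr^2}\Big\}.$$

3) For each region $F$, let $\hat\varphi(F)$ be $(2n+1)/N$ times the sum of $\tilde\varphi_t$ over the steps at which $F$ was drawn. Put
$$\hat a_i=\hat\varphi(\mathcal C_i^1)-\hat\varphi(\mathcal C_i^0),\qquad \hat b=\sum_{i=1}^n\big(\hat\varphi(\mathcal C_i^1)-\hat\varphi(\mathcal C)\big). \tag{3}$$

4) If $\hat b>2\gamma$, leave $E$ unchanged. If $\hat b\le2\gamma$ and $\|\hat a\|<24n\theta\gamma$, stop and return $\chi(\mathbf 1/2)$. Otherwise make a *cut*: with $d=-S\hat a/\|\hat a\|$, set
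$$\xi^+=\xi-\frac{\alpha(1-\alpha)}{2(1+\alpha)}Bd,\qquad B^+=\sqrt{1+\tfrac54\alpha^2}\;B\Big(I-\big(1-(1+\alpha)^{-1/2}\big)dd^T\Big). \tag{4}$$

After stopping, the routine applies $\mathcal P_{D_t}(\bar x)$ for its remaining steps. If it never stops, it returns $\bar x$. If $D_t$ is empty, it applies any point of $\mathcal X_t$ and sets $\tilde\varphi_t=0$.

The baseline $\beta_t$ stands in for the unknown optimal value. The logarithm prevents a few steep systems from dominating an epoch.

### D. Tracking Algorithm

Given a failure probability $p\in(0,1/2]$, put

$$R=\Big\lceil8\log\frac Tp\Big\rceil,\qquad r_\infty=\max\Big\{3\sqrt{\frac{ne_v}{\omega}},\ \frac{12\sqrt{\sigma W}}{\omega},\ 48\sigma RW\Big\}. \tag{5}$$

The algorithm starts from a guess $\bar x_0$ and a radius $r_0$. Round $j=0,1,\dots$ consists of $R$ consecutive runs of $\mathrm{LOCATE}(\bar x_j,r_j)$. The next center $\bar x_{j+1}$ is any returned point that has more than half of the $R$ returned points within distance $r_j/6$. If there is none, the center is kept. The next radius is $r_{j+1}=\max\{r_j/2,r_\infty\}$.

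## III. TRACKING PERFORMANCE ANALYSIS

We measure the error at every applied input, including those used for exploration.

*Theorem 1:* Consider the model of Section II-B under Assumption 1. Suppose that $r_\infty\le r_0\le\delta/2$ and $\|\bar x_0-x_0^*\|\le r_0/2$. Then, with probability at least $1-p$, the inputs of the tracking algorithm satisfy

$$\|x_t-x_t^*\|\le2\max\big\{r_\infty,\ 2^{-\lfloor(t-1)/(RW)\rfloor}r_0\big\}\qquad\text{for all }t=1,\dots,T. \tag{6}$$

Moreover, with $\bar\sigma=\sigma\log^5(1/\sigma)$,

$$W\le C\log^5\frac1\sigma,\qquad r_\infty\le C\Big(\sqrt{e_v}+\sqrt{\bar\sigma}+\bar\sigma\log\frac Tp\Big), \tag{7}$$

where $C$ is bounded by a fixed polynomial in $n$ and $K$.

The proof is in Appendix I. The bound on $r_\infty$ has three terms.

1) The term $\sqrt{e_v}$ comes from measurement error. It has the same order in $e_y$ as the best bound that [1] gives with exact Jacobians.

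2) The term $\sqrt{\bar\sigma}$ comes from the motion of the primal solution. The motion of the multipliers does not enter.

3) The last term makes the guarantee simultaneous over time. It is dominated by the second whenever $\log(T/p)\le\bar\sigma^{-1/2}$.

We next relate Assumption 1 to the smooth setting of [1], [2]. A KKT pair $(x_t^*,\lambda_t^*)\in\mathcal X_t\times\mathbb R^m_+$ satisfies $f_t(x_t^*)\le0$, $\lambda_t^{*T}f_t(x_t^*)=0$, and $\nabla_xL_t(x_t^*,\lambda_t^*)^T(x-x_t^*)\ge0$ on $\mathcal X_t$.

*Proposition 1:* Let $c_t,f_t$ be twice continuously differentiable, with KKT pairs $(x_t^*,\lambda_t^*)$. Let $\lambda_0\ge0$, $M>M_\lambda:=\sup_t\|\lambda_t^*-\lambda_0\|$, and $\Lambda=\mathbb R^m_+\cap\mathbb B(\lambda_0,M)$. Suppose that, for some $\mu>0$ and all $t$, $\lambda\in\Lambda$ and $x=x_t^*+d\in U_t$,

$$\big[\nabla_xL_t(x,\lambda)-\nabla_xL_t(x_t^*,\lambda_t^*)\big]^Td\ \ge\ (\lambda-\lambda_t^*)^Tf_t(x)+\mu\|d\|^2. \tag{8}$$

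Then $G_t(x_t^*)=0$ and conditions (a)–(c) hold. The constant $K$ depends only on $\mu$, $M$, $M-M_\lambda$, $\|\lambda_0\|$, and bounds on the first two derivatives of $c_t,f_t$ on $\mathbb B(x_t^*,\delta)$.

For the comparison with [1], let $h_t$ be affine and $\lambda_0=0$. The method of [1] has a step size $\tau\in(0,1]$ and parameters $\nu,\epsilon>0$. With extrema taken over all $t$ and $0<\|d\|\le\delta$, define

$$L_y=\sup\|J_{y_t}(x_t^*+d)\|,\qquad M_y=\sup\frac{\|y_t(x_t^*+d)-y_t(x_t^*)-J_{y_t}(x_t^*+d)d\|}{\|d\|^2},$$

$$\eta=\sup\|I-\nu^{-1}\nabla^2_{xx}L_t(x_t^*+d,\lambda_t^*)\|,\qquad \mu_0=\inf\lambda_{\min}\big(\nabla^2_{xx}L_t(x_t^*+d,\lambda_t^*)\big),$$

$$\rho^2=(1-\tau+\tau\eta)^2+\tau(1-\tau)\frac{\delta L_hM_y}{\sqrt{\nu\epsilon}}+\tau^2\Big(\frac{L_h^2L_y^2}{\nu\epsilon}+\frac{L_hL_y\eta}{\sqrt{\nu\epsilon}}\Big).$$

Let $\sigma$ bound the motion of the KKT pair in the norm $(\|x\|^2+\epsilon\|\lambda\|^2/\nu)^{1/2}$, so that it also bounds the motion of $x_t^*$. Put $\mathcal E=\tau\sqrt{2\epsilon/\nu}\,(M_\lambda+L_he_y/\epsilon)$. Theorem 1 of [1] assumes

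$$\rho<1,\qquad \sigma+\mathcal E\le(1-\rho)\delta, \tag{9}$$

and shows that the error in this norm stays below $\mathcal B=(\rho\sigma+\mathcal E)/(1-\rho)$ if it starts there.

*Proposition 2:* Suppose that (9) holds.

- (i) If $\tau<1/2$, then (8) holds for every $M>M_\lambda$ sufficiently close to $M_\lambda$.
- (ii) If $\tau\ge1/2$, then $\mathcal B\ge M_\lambda L_hL_y/(\sqrt2\mu_0)$, however small $\sigma$ and $e_y$ are.
- (iii) With $w=\sqrt{\epsilon/\nu}$,
$$\mathcal B\ge\frac{2L_h^2L_y^2}{\mu_0^2}\frac{\sigma}{w^2}+\sqrt2M_\lambda w+\frac{\sqrt2L_h}{\mu_0}\frac{e_y}{w}.$$
In particular, if $M_\lambda L_hL_y>0$, then $\mathcal B\ge C'(\sigma^{1/3}+\sqrt{e_y})$ with $C'>0$ independent of $\tau,\nu,\epsilon,\sigma,e_y$.

Both propositions are proved in Appendix II, where we also derive (8) from the sufficient condition of [2, Theorem 3.5].

Our algorithm produces no multiplier estimate. This loses nothing relative to the bound $\mathcal B$: the estimate $\lambda=0$ has weighted error at most $wM_\lambda$, which is at most $\mathcal B/\sqrt2$ by (iii).

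Assumption 1 does not require a locally convex Lagrangian. For example, take $c(x)=x_1^2-x_2^2+x_2$, $f(x)=-x_2$ and $\Lambda=[0,2]$. Then $x^*=0$ and $L(x,\lambda^*)=x_1^2-x_2^2$, while $G(x)=x_1^2+|x_2|-x_2^2$ satisfies (a)–(c) with $\delta=1/4$.

## IV. LIMITS ON THE TRACKING PERFORMANCE

Call an instance *admissible* if $\mathcal X_t=\mathbb B(0,1)$, $h_t$ is the identity, $\Lambda=\mathbb R^m_+\cap\mathbb B(0,4)$, and Assumption 1 holds with $K=20$, $\delta=1$ and $x_0^*=0$. The controller may know all of this. Write $\mathrm{Err}=\max_{t\le T}\|x_t-x_t^*\|$.

*Theorem 2:* Let $0<\sigma\le1/9$ and $T=\lceil1/\sigma\rceil$, and consider any controller in the model of Section II-B.

- (i) If $0<e_y\le1$, there are an admissible instance with affine $y_t$ and measurement errors of size at most $e_y$ for which $\mathrm{Err}\ge\sqrt{e_y/2}$ with probability at least $1/2$.
- (ii) If $n\ge2$, there is an admissible instance with Lipschitz $y_t$ and exact measurements for which
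$$\mathrm{Err}\ge\sqrt{\frac{\sigma}{5600\log(1/\sigma)}}$$
with probability at least $1/4$.
- (iii) If the controller is deterministic, there is an admissible instance with affine $y_t$ and exact measurements for which $\mathrm{Err}\ge\sigma^{1/(n+1)}/12$.

The proof is in Appendix III. For fixed $n$ and $p$ and small $\sigma,e_y$, Theorem 1 applies to admissible instances with $\bar x_0=0$ and $r_0=r_\infty$. It gives $\mathrm{Err}=O(\sqrt{e_y}+\sqrt\sigma\log^{5/2}(1/\sigma))$. Thus the noise term is optimal up to a constant, and for $n\ge2$ the drift term is optimal up to a factor $O(\log^3(1/\sigma))$.

The instances in (ii) are nonsmooth, and those in (iii) may have multipliers that jump. These two bounds therefore concern the class of Assumption 1 and are not claimed for the smaller class of [1].

## V. CONCLUSION

Under local growth conditions, one output measurement per step suffices to track a slowly moving solution of (1), even if the unknown system changes abruptly along a sequence fixed in advance. Up to logarithmic factors, the error is of order $\sqrt{e_y}+\sqrt\sigma$. Three questions remain open.

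1) A logarithmic gap separates the upper and lower bounds in $\sigma$.

2) For uniformly smooth systems, an exponent of $\sigma$ larger than $1/2$ may be attainable.

3) The constants in (2) are too large for practical use. A method with the same rate and moderate constants would be valuable.

## APPENDIX I: PROOF OF THEOREM 1

*Lemma 1:* Let Assumption 1 hold, and let $r_\infty\le r\le\delta/2$. Suppose that $\mathrm{LOCATE}(\bar x,r)$ runs at times $t_0+1,\dots,t_0+W\le T$ and that $\|\bar x-x_{t_0}^*\|\le3r/4$. Conditionally on the past, it returns a point within $r/16$ of $x_{t_0}^*$ with probability at least $3/4$.

*Proof:* Put $r_Z=\omega^2r^2/144$ and $Z=\mathbb B(x_{t_0}^*,r_Z)$. By (5), $r\ge\sigma$ and

$$\sigma W\le r_Z\le r/4,\qquad 3ne_v/r^2\le\omega/3,\qquad \log(r/r_Z)\le H. \tag{10}$$

Throughout the run, therefore, $x_t^*\in Z\cap D_t$ and $Z\subset\mathbb B(\bar x,r)\subset\mathbb B(x_t^*,\delta)$.

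**Step 1: The ellipsoid update.** Call a cut *valid* if $d^TB^{-1}(z-\xi)\le\alpha$ for all $z\in Z$.

Suppose that $\|w\|\le1$ and $w_1:=d^Tw\le\alpha$. Then $\|w\|^2+\alpha(w_1+1)(w_1-\alpha)\le1$. Completing the square gives

$$(1+\alpha)\Big(w_1+\frac{\alpha(1-\alpha)}{2(1+\alpha)}\Big)^2+\|w-w_1d\|^2\le1+\tfrac54\alpha^2 .$$

This inequality describes the ellipsoid (4), so a valid cut preserves $Z\subset E$. A cut changes $\log|\det B|$ by

$$\frac n2\log\big(1+\tfrac54\alpha^2\big)-\frac12\log(1+\alpha)\le\frac5{32n}-\frac1{4n}+\frac1{16n^2}\le-\frac1{32n},$$

and multiplies $\|B\|$ by at most $\exp(5/(32n^2))$. Comparing the volumes of $E$ and $Z$, we find that as long as all cuts are valid,

$$Z\subset E,\qquad \#\{\text{cuts}\}\le32n^2H,\qquad \|B\|\le re^{5H}. \tag{11}$$

Steps 2–6 concern one epoch preceded only by valid cuts. We condition on the history before that epoch.

**Step 2: Extension outside $D_t$.** For $x\in\mathbb R^n$, define

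$$Q_t(x)=G_t(\mathcal P_{D_t}x)+A\|x-\mathcal P_{D_t}x\|,\qquad \bar G_t(x)=\min_{x'\in D_t}\{G_t(x')+A\|x-x'\|\}.$$

The second function is the standard Lipschitz envelope [14, Ch. 9]. It is nonnegative and $A$-Lipschitz. Below, $x'$ denotes a minimizer.

Since $\|x'-\mathcal P_{D_t}x\|\le\|x'-x\|$, condition (a) gives $\bar G_t(x)\ge G_t(\mathcal P_{D_t}x)+(A-K)\|x-x'\|$. Hence

$$(1-K/A)Q_t\le\bar G_t\le Q_t. \tag{12}$$

Using the candidate $x_t^*+s(x'-x_t^*)\in D_t$, condition (c), and $s\le s^{1/K}$, we obtain $\bar G_t(x_t^*+s(x-x_t^*))\le s^{1/K}\bar G_t(x)$. Letting $s\uparrow1$ shows that, wherever $\bar G_t$ is differentiable,

$$(x-x_t^*)^T\nabla\bar G_t(x)\ge\bar G_t(x)/K. \tag{13}$$

If $\|x-x_t^*\|\ge r/16$, then one of $\|x'-x_t^*\|$ and $\|x-x'\|$ is at least $r/32$. By (b), and since $r\le1\le A$,

$$\|x-x_t^*\|\ge r/16\quad\Longrightarrow\quad r^2\le1024K\bar G_t(x). \tag{14}$$

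Finally, $\|g_t\|\le K$, and $\|\nabla c_t-g_t\|\le Kr$ on $\mathbb B(\bar x,r)$. Using (b) again,

$$|g_t^T(x-x_t^*)|\le|c_t(x')-c_t(x_t^*)|+2Kr^2+K\|x-x'\|\le K\bar G_t(x)+2Kr^2. \tag{15}$$

**Step 3: Logarithmic losses.** Put $\kappa_t=c_t(x_t^*)-\beta_t$. Since $x_t^*\in E$, we have $|g_t^T(x_t^*-\xi)|\le\Gamma_t$. The linearization of $c_t$ at $\bar x$ has error at most $Kr^2/2$ at $x_t^*$. Hence

$$Kr^2\le\kappa_t\le2\Gamma_t+3Kr^2. \tag{16}$$

For $z\in Z$, define

$$\varphi_t(x)=\log\frac{\kappa_t+Q_t(x)}{Kr^2},\qquad \varphi_t^z(x)=\log\frac{\kappa_t+\bar G_t(x-z+x_t^*)}{Kr^2}.$$

The first is the noise-free value of the recorded loss. The second grows along rays from $z$. The map $s\mapsto\log\max\{1,s\}$ is 1-Lipschitz, and $\|z-x_t^*\|\le2r_Z$. Together with (12) and (16), this gives

$$|\tilde\varphi_t-\varphi_t(\chi(u_t))|\le\frac{e_v}{r^2},\qquad |\varphi_t-\varphi_t^z|\le\frac{2K}{A}+\frac{2Ar_Z}{Kr^2}=\frac\omega3. \tag{17}$$

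For $x\in E$ we have $Q_t(x)\le(K+A)\|x-x_t^*\|\le4A\|B\|$. Also $\Gamma_t\le K\|B\|$. By (11), (16) and $144/(\omega^2r)\le e^H$,

$$0\le\varphi_t(x)\le\log\Big(3+\frac{50e^{5H}}{\omega r}\Big)\le6H\qquad(x\in E). \tag{18}$$

This applies on $\chi(\mathcal C)$, because $\theta\sqrt n\le1$.

Let $\varphi$ and $\varphi^z$ be the averages of $\varphi_t$ and $\varphi_t^z$ over the epoch. The function $\varphi$ does not depend on the random draws of this epoch, since the problems are fixed in advance.

For a continuous function $\phi$, define $a(\phi)$ and $b(\phi)$ by (3), with $\hat\varphi(F)$ replaced by the mean of $\phi\circ\chi$ over $F$.

**Step 4: The mean radial derivative.** Fix $z\in Z$, and put

$$w=B^{-1}(z-\xi),\qquad u_z=\chi^{-1}(z)=(\theta\mathbf 1-Sw)/\ell .$$

Then $\|u_z\|\le2/\theta$. Integration by parts in each coordinate, followed by (13), gives

$$\begin{aligned} I_z:=b(\varphi^z)-a(\varphi^z)^Tu_z&=\int_{\mathcal C}(\chi(u)-z)^T\nabla\varphi^z(\chi(u))\,du\\ &\ge\frac1{KN}\sum_t\int_{\mathcal C}\frac{V_t(u)}{\kappa_t+V_t(u)}\,du\ \ge\ 0,\end{aligned} \tag{19}$$

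where $V_t(u)=\bar G_t(\chi(u)-z+x_t^*)$. We claim that

$$\|\chi(\mathbf 1/2)-z\|\ge r/16\quad\Longrightarrow\quad I_z\ge100n\gamma. \tag{20}$$

Assume the left side. By the symmetry $u\mapsto\mathbf 1-u$, we have $\|\chi(u)-z\|\ge r/16$ on at least half of $\mathcal C$.

For each $t$, the affine function $u\mapsto g_t^T(\chi(u)-z)$ has a coefficient of magnitude at least $\theta\Gamma_t/\sqrt n$. Fixing the other coordinates shows that, on at least three quarters of $\mathcal C$,

$$|g_t^T(\chi(u)-z)|\ge\frac{\theta\Gamma_t}{8\sqrt n}=\frac{\Gamma_t}{32n^2}.$$

Both properties hold on a set of measure at least $1/4$. On that set, (14)–(16) give

$$\kappa_t+V_t\le64n^2(KV_t+2Kr^2)+3Kr^2+V_t\le(65+131\cdot1024)\,n^2K^2V_t .$$

Substituting in (19) yields $I_z\ge10^{-6}n^{-2}K^{-3}=100n\gamma$, which proves (20).

**Step 5: Accurate epochs make correct decisions.** Call the epoch *accurate* if, for every region $F$, the estimate $\hat\varphi(F)$ is within $2\omega/3$ of the mean of $\varphi\circ\chi$ over $F$.

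By (10) and (17), replacing each $\tilde\varphi_t$ by $\varphi_t(\chi(u_t))$ changes $\hat\varphi(F)$ by at most $\omega/3$. Given $(S,\ell)$, the resulting quantity is an average of $N$ independent variables in $[0,18nH]$, and its expectation is the required mean. Hoeffding's inequality and a union bound give

$$\Pr(\text{the epoch is not accurate})\le6n\exp\Big(-\frac{N\omega^2}{1458n^2H^2}\Big)\le\frac1{8N_e}. \tag{21}$$

In an accurate epoch, (17) implies that, simultaneously for all $z\in Z$,

$$|\hat b-b(\varphi^z)|\le2n\omega,\qquad \|\hat a-a(\varphi^z)\|\le2\sqrt n\,\omega .$$

Therefore $|\hat b-\hat a^Tu_z-I_z|\le2n\omega+16n^2\omega\le\gamma$. If also $\hat b\le2\gamma$, then

$$\hat a^Tu_z+I_z\le3\gamma\qquad(z\in Z). \tag{22}$$

If the routine stops, then $|\hat a^Tu_z|\le48n\gamma$, so $I_z\le51n\gamma$. By (20) with $z=x_{t_0}^*$, the returned point is within $r/16$ of $x_{t_0}^*$.

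If the routine cuts, then $\|\hat a\|\ge24n\theta\gamma$. From (22) and $I_z\ge0$,

$$-(S\hat a)^Tw\le3\gamma\ell-\theta\hat a^T\mathbf 1\le6\gamma\theta+\frac{\|\hat a\|}{4n}\le\alpha\|\hat a\| .$$

Thus the cut is valid.

**Step 6: The test on $\hat b$ is passed often enough.** Call the epoch *favorable* if $b(\varphi)\le\gamma$. An accurate and favorable epoch has $\hat b\le2\gamma$, so it stops or cuts.

Let

$$\Phi_S(\ell)=\ell^{-n}\int_{[0,\ell]^n}\varphi\big(\xi+BS(\theta\mathbf 1-u)\big)\,du .$$

Differentiation gives $\ell\Phi_S'(\ell)=b(\varphi)$. Consequently,

$$\mathbb E\,b(\varphi)=\frac{\mathbb E_S[\Phi_S(2\theta)-\Phi_S(\theta)]}{\log2}.$$

For every $S$, $\Phi_S(2\theta)$ is the mean of $\varphi$ over $\xi+B[-\theta,\theta]^n$. The $2^n$ values $\Phi_S(\theta)$ are its means over the $2^n$ equal corner pieces of that set. Hence $\mathbb E\,b(\varphi)=0$.

By (18), $b(\varphi)\ge-6nH$. If $q$ is the probability of a favorable epoch, then $0\ge\gamma(1-q)-6nHq$. It follows that

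$$q\ge\frac{\gamma}{7nH}. \tag{23}$$

**Step 7: Counting epochs.** Call an epoch *live* if the routine has not stopped before it and all earlier epochs were accurate. This is determined before the epoch begins. By induction and Step 5, a live epoch is preceded only by valid cuts.

Every live favorable epoch, except possibly the last live epoch, makes a valid cut. By (11), there are at most $32n^2H+1\le33n^2H$ live favorable epochs. By (23), the expected number of live epochs is therefore at most $231n^3H^2/\gamma$. Markov's inequality shows that all $N_e$ epochs are live with probability at most $1/8$.

By (21), some live epoch is inaccurate with probability at most $1/8$. Outside these two events, the routine stops in a live accurate epoch, and Step 5 gives the conclusion. ∎

*Proof of Theorem 1:* We maintain the invariant that $\bar x_j$ is within $r_j/2$ of the solution just before round $j$. It holds for $j=0$.

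Suppose it holds for $j$. During the round, the solution moves by at most $\sigma RW\le r_j/48$. Thus $x_t^*\in D_t$ and $\|x_t-x_t^*\|\le2r_j$ throughout the round, even if the horizon cuts the round short.

In a complete round, Lemma 1 applies to each of the $R$ runs. By the Azuma–Hoeffding inequality, more than half of them succeed, except with conditional probability at most $e^{-R/8}\le p/T$.

Suppose more than half succeed. Each successful output is within $r_j/16+r_j/48=r_j/12$ of the solution at the end of the round. Successful outputs are therefore within $r_j/6$ of one another, and a new center exists. Any eligible center is within $r_j/6$ of some successful output. It is hence within $r_j/4\le r_{j+1}/2$ of the solution, which restores the invariant.

A union bound over at most $T$ complete rounds proves (6), since $r_j=\max\{2^{-j}r_0,r_\infty\}$. Finally, $H$ and $\log(48nN_e)$ are both $O(\log(2nK)\log(1/\sigma))$. Substitution in (2) and (5) gives (7). ∎

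## APPENDIX II: PROOFS OF PROPOSITIONS 1 AND 2

We suppress the index $t$.

*Proof of Proposition 1:* Feasibility, complementarity and $\lambda^*\in\Lambda$ give $v(x^*)=0$. Condition (a) follows from the derivative bounds.

For $x=x^*+d\in U$, put

$$P_1(x)=\nabla_xL(x^*,\lambda^*)^Td\ge0,\qquad P_2(x)=v(x)-\lambda^{*T}f(x)\ge0 .$$

Taylor's theorem gives $G=P_1+P_2+P_3$, where $|P_3(x)|\le C_0\|d\|^2$. We may take $C_0\ge\mu$.

Let $x_s=x^*+sd$, and let $\lambda_s$ attain the maximum in $v(x_s)$. The function $s'\mapsto G(x_{s'})$ dominates $s'\mapsto L(x_{s'},\lambda_s)-c(x^*)$, with equality at $s$. Their derivatives therefore agree at every $s\in(0,1)$ where the former is differentiable. By (8), for almost every $s$,

$$s\frac{d}{ds}G(x_s)\ge P_1(x_s)+P_2(x_s)+\mu s^2\|d\|^2\ge\max\Big\{\frac{\mu}{C_0}G(x_s),\ \mu s^2\|d\|^2\Big\}.$$

Integration gives $G(x)\ge\mu\|d\|^2/2$, and shows that $s^{-\mu/C_0}G(x_s)$ is nondecreasing. This proves (c). It also shows that $P_1$, $P_2$ and $|P_3|$ are bounded by constant multiples of $G$.

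Put $\vartheta=(M-M_\lambda)/(M+\|\lambda_0\|)\in(0,1]$. Both vectors $(1\pm\vartheta)\lambda^*$ lie in $\Lambda$, so $\vartheta|\lambda^{*T}f(x)|\le P_2(x)$. Since

$$c(x)-c(x^*)=P_1(x)+P_3(x)-\lambda^{*T}f(x),$$

condition (b) follows. ∎

*Proof of Proposition 2:* Put

$$\bar\eta=1-\eta,\qquad q_1=\frac{\delta L_hM_y}{\nu w},\qquad q_2=\frac{L_h^2L_y^2}{\nu^2w^2},\qquad \zeta=\frac{\sqrt2wM_\lambda}{\delta}.$$

From $\rho<1$ and the definitions, we have $0<\bar\eta\le1$, $\nu\bar\eta\le\mu_0$, and

$$\rho^2\ge(1-\tau\bar\eta)^2+\tau(1-\tau)q_1+\tau^2q_2,\qquad \frac{\tau}{1-\rho}\ge\frac1{\bar\eta}. \tag{24}$$

(i) Condition (9) gives $\rho\le1-\tau\zeta$. With (24), this implies $\zeta\le\bar\eta$ and $(1-\tau)q_1\le2(\bar\eta-\zeta)$. Multiplying by $2\nu\zeta$,

$$2(1-\tau)\sqrt2M_\lambda L_hM_y\le4\nu\zeta(\bar\eta-\zeta)\le\nu\bar\eta^2\le\mu_0 .$$

Since $\tau<1/2$ and $\mu_0>0$, the number $\mu:=\mu_0-\sqrt2ML_hM_y$ is positive for $M$ close to $M_\lambda$.

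The left side of (8) is at least

$$\mu_0\|d\|^2+(\lambda-\lambda^*)^TJ_f(x)d\ \ge\ \big(\mu_0-\|\lambda-\lambda^*\|L_hM_y\big)\|d\|^2+(\lambda-\lambda^*)^T\big(f(x)-f(x^*)\big).$$

Both multipliers are nonnegative, so $\|\lambda-\lambda^*\|\le\sqrt2M$. Also $(\lambda-\lambda^*)^Tf(x^*)\le0$. This proves (8).

(ii) By (24), $\rho<1$ implies $\tau q_2<2\bar\eta$. Hence $q_2<4$ and $w\ge L_hL_y/(2\nu)$. Therefore

$$\mathcal B\ge\frac{\sqrt2wM_\lambda}{\bar\eta}\ge\frac{M_\lambda L_hL_y}{\sqrt2\mu_0}.$$

(iii) Minimizing $(1-\tau\bar\eta)^2+\tau^2q_2$ over real $\tau$ gives $\rho^2\ge q_2/(\bar\eta^2+q_2)$. Thus

$$\frac{\rho}{1-\rho}\ge\frac{2\rho^2}{1-\rho^2}\ge\frac{2q_2}{\bar\eta^2}\ge\frac{2L_h^2L_y^2}{\mu_0^2w^2}.$$

This gives the first term. The other two follow from the second inequality in (24). The last assertion follows by minimizing over $w$, separately for the first two terms and for the last two. ∎

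*The condition of [2].* There $f=f^c+f^{nc}$, where $f^c$ has convex components and the second derivative of $f^{nc}$ has norm at most $M_{nc}$ on $\mathbb B(x^*,\delta)$. Let $L^{nc}=c+\lambda^Tf^{nc}$, and let $\lambda_0$ be the prior multiplier estimate. The hypothesis of [2, Theorem 3.5] provides $\mu_1>M_\lambda M_{nc}$ such that, on this ball,

$$d^T\big[\nabla_xL^{nc}(x,\lambda^*)-\nabla_xL^{nc}(x^*,\lambda^*)\big]+\lambda^{*T}\big[f^c(x)-f^c(x^*)-J_{f^c}(x^*)d\big]\ge\mu_1\|d\|^2 .$$

Use $J_{f^c}(x)d\ge f^c(x)-f^c(x^*)$, and Taylor's theorem for $f^{nc}$. The left side of (8) is then at least

$$\big(\mu_1-\tfrac12\|\lambda-\lambda^*\|M_{nc}\big)\|d\|^2+(\lambda-\lambda^*)^T\big(f(x)-f(x^*)\big).$$

Since $\|\lambda-\lambda^*\|\le2M$, inequality (8) holds with $\mu=\mu_1-MM_{nc}$. This is positive for $M$ close to $M_\lambda$.

## APPENDIX III: PROOF OF THEOREM 2

Notation in this appendix is local, and $y_t=f_t$. We use two observations.

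*Affine instances.* Let $c(x)=\|x\|^2/2$ and $\|x^*\|\le1$. Let $f$ be affine, with $f(x^*)=0$ and $\|J_f\|\le9/2$. Suppose that $\lambda^Tf(x)=-x^{*T}(x-x^*)$ for some $\lambda\ge0$ with $\|\lambda\|\le1$. Then $G$ is convex and 19-Lipschitz on the unit ball, $G(x^*)=0$, and

$$G(x^*+d)\ge|x^{*T}d|+\|d\|^2/2 .$$

Hence (a)–(c) hold with $K=20$.

*Two signs.* Let the first coordinate of $x_t^*$ be $\pm\theta_t$, where $0\le\theta_t\le\Delta$ and $\theta_T=\Delta$. Suppose that the measurement has the same conditional law for both signs whenever the input satisfies $|x_{t,1}|\le2\Delta$.

The two runs can then be coupled so that their inputs agree up to and including the first input with $|x_{t,1}|>2\Delta$, or up to time $T$ if there is none. For at least one sign, this last input has first-coordinate error at least $\Delta$. With a uniformly random sign, such an error therefore occurs with probability at least $1/2$.

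**Proof of (i).** Take $\Delta=\sqrt{e_y/2}$, $\theta_t=\min\{\Delta,\sigma t\}$, $c(x)=\|x\|^2/2$, and

$$f_t(x)=\theta_t^2\mp\theta_tx_1,\qquad x_t^*=(\pm\theta_t,0,\dots,0).$$

Both instances are admissible by the first observation. Report $\theta_t^2$ whenever $|x_{t,1}|\le2\Delta$, and the true value otherwise. The measurement error is at most $2\Delta^2=e_y$, so the second observation applies.

**Proof of (ii).** Put $\Delta^2=\sigma/(5600\log(1/\sigma))$, $\theta_t=\min\{\Delta,\sigma t/2\}$ and $c(x)=x_2$. Draw $\beta_1,\dots,\beta_T$ independently with density $\pi(\beta)\propto\exp(-|\beta|/(700\Delta^2))$, and set

$$x_t^*=(\pm\theta_t,\beta_t,0,\dots,0).$$

With probability at least $1-T\sigma^2\ge3/4$, all $|\beta_t|\le\sigma/4$. In that case the trajectory lies in the unit ball and moves by at most $\sigma$ per step.

Let $\langle\cdot\rangle$ denote clipping to $[-7\Delta^2,7\Delta^2]$, and define

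$$q_\beta(x_2)=x_2-\beta+\int_0^{\langle x_2-\beta\rangle}\Big(\frac{\pi(x_2-b)}{\pi(x_2)}-1\Big)db .$$

The density ratio lies in $[e^{-0.01},e^{0.01}]$, and its derivative in $x_2$ has magnitude at most $2e^{0.01}/(700\Delta^2)$. Therefore

$$q_\beta(\beta)=0,\qquad |q_\beta'-1|\le1/32\quad\text{a.e.} \tag{25}$$

For fixed $x_2$, the map $\beta\mapsto q_\beta(x_2)$ is strictly decreasing. Its derivative is $-\pi(\beta)/\pi(x_2)$ when $|x_2-\beta|<7\Delta^2$. Hence $q_{\beta_t}(x_2)$ has constant density on $[-6\Delta^2,6\Delta^2]$.

For $u\ge0$, define

$$\psi(q,u)=\begin{cases}\max\{2(q-u),\ \tfrac23(u-q)\},&|q|\le2u,\\ |q|,&|q|\ge2u.\end{cases}$$

This function is positively homogeneous and 2-Lipschitz in each argument. It satisfies $q+4\psi(q,u)\ge\max\{u,|q|\}$. For $0\le a\le2u$, the set $\{q:\psi(q,u)\le a\}$ equals $[u-3a/2,\ u+a/2]$, which has length $2a$ and lies in $[-2u,2u]$. Thus $\psi(q_{\beta_t}(x_2),u)$ has the law of $|q_{\beta_t}(x_2)|$ for every $u\le3\Delta^2$.

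Now set

$$f_t(x)=\psi\big(q_{\beta_t}(x_2),\ \Delta|x_1\mp\theta_t|\big)+P(x),\qquad P(x)=[|x_1|-2\Delta]_++\|(x_3,\dots,x_n)\| .$$

When $|x_1|\le2\Delta$, the law of $f_t(x)$ does not depend on the sign. Since $\beta_t$ is independent of the past and of $x_t$, the second observation applies. With probability at least $1/4$, an error of size $\Delta$ occurs and all $|\beta_t|\le\sigma/4$. By averaging, some fixed sign and some fixed sequence with all $|\beta_t|\le\sigma/4$ give $\mathrm{Err}\ge\Delta$ with probability at least $1/4$.

It remains to check (a)–(c). Write $d=x-x_t^*$, $u=\Delta|d_1|$, and $G_t=G^0+4P$, where $G^0=d_2+4\psi$. The gradient of $G_t$ has components bounded by $12$ in $x_1$ and by $10$ in $x_2$, and its remaining block has norm at most $4$. This gives (a).

By (25) and the inequality for $\psi$,

$$G^0\ge\tfrac{15}{16}\max\{u,|d_2|\}. \tag{26}$$

For $\|d\|\le1$, separating the cases $|x_1|\le4\Delta$ and $|x_1|>4\Delta$ gives $\|d\|^2\le5u+|d_2|+3P$. Hence $\|d\|^2+|d_2|\le8G_t$, which gives (b).

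Along the ray $x_s=x_t^*+sd$, homogeneity gives

$$G^0(x_s)/s=d_2+4\psi\big(q_{\beta_t}(\beta_t+sd_2)/s,\ u\big).$$

By (25), the first argument of $\psi$ has derivative in $s$ of magnitude at most $|d_2|/(16s)$. Using (26) at $x_s$, we obtain for almost every $s$

$$s\frac d{ds}G^0(x_s)\ge G^0(x_s)-\frac{s|d_2|}2\ge\frac{G^0(x_s)}3 .$$

Thus $G^0(x_s)\le s^{1/3}G^0(x)$. Since $P$ is convex, nonnegative and zero at $x_t^*$, condition (c) follows.

**Proof of (iii).** As in [9, Example 1.5], we fix the answers first and fit an instance afterwards. Put $c(x)=\|x\|^2/2$, $\Delta=\sigma^{1/(n+1)}/3$, $T_0=\lfloor\Delta/\sigma\rfloor\ge1$ and $a_t=3\Delta\sigma t$. Let $x_1,\dots,x_{T_0}$ be the inputs that the controller produces when it receives the measurements $(a_t,-a_t)$.

Choose $w$ in the unit ball such that

$$\|x_t-\sigma tw\|\ge a_t\quad(t\le T_0),\qquad \|x_{T_0}-\sigma T_0w\|\ge\sigma T_0/2 .$$

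Such a point exists, because the excluded balls have total relative volume at most $T_0(3\Delta)^n+2^{-n}\le1/3+1/2$. Set $x_t^*=\sigma\min\{t,T_0\}\,w$ and $g_t(x)=-x_t^{*T}(x-x_t^*)$.

For $t\le T_0$ with $\|x_t\|\le2\Delta$, define

$$k_t(x)=a_t\frac{(x_t-x_t^*)^T(x-x_t^*)}{\|x_t-x_t^*\|^2},\qquad \vartheta_t=\frac{g_t(x_t)}{a_t}\in[-1,1],$$

$$f_t=\big(g_t+(1-\vartheta_t)k_t,\ \ g_t-(1+\vartheta_t)k_t\big).$$

Then $f_t(x_t)=(a_t,-a_t)$ and $f_t(x_t^*)=0$, and each row of $J_{f_t}$ has norm at most $3$. Moreover, $\lambda_t^Tf_t=g_t$ for $\lambda_t=\tfrac12(1+\vartheta_t,\,1-\vartheta_t)$. At all other times take $f_t=(g_t,g_t)$. The instance is admissible by the first observation.

On this instance, the controller produces the same inputs up to and including the first one with $\|x_t\|>2\Delta$. That input has error greater than $\Delta$. If there is no such input by time $T_0$, the error at $T_0$ is at least $\sigma T_0/2\ge\Delta/4=\sigma^{1/(n+1)}/12$. ∎
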